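# A short convergence proof for a smoothing Newton algorithm for absolute value equations, with a corrected hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yilmaz (2024) stated that a smoothing Newton algorithm, used with any of three smoothing functions, solves $Ax+B|x|=c$ globally and quadratically whenever $\sigma_{\min}(A)>\sigma_{\max}(B)$. We give a short elementary proof that, with unit steps allowed, every run with bounded inverse Jacobians converges quadratically to a solution. This bound is automatic if $\sigma_{\min}(A)>L\sigma_{\max}(B)$, where $L$ is the largest slope of the smoothing function. Under the original hypothesis, the conclusion holds for smoothing functions with $L=1$, and for the three original functions once a safeguard is added. Some correction is unavoidable: all three have $L>1$, and for each of them we construct data and parameters for which the original statement fails.

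**Keywords:** Absolute value equation, smoothing Newton algorithm, global convergence, quadratic convergence.

**AMS Subject Classification 2010:** 65H10, 65K10, 90C30.

## 1 Introduction

We are concerned with the absolute value equation (AVE)

$$Ax+B|x|=c, \tag{1}$$

where $A,B\in\mathbb R^{n\times n}$, $c\in\mathbb R^n$, and the absolute value is taken componentwise. This equation goes back to Rohn [9]. It has exactly one solution for each $c$ if and only if $A+BD$ is nonsingular for all diagonal $D$ with entries in $[-1,1]$; see [11]. A familiar sufficient condition is the following.

**Assumption 1.** $\sigma_{\min}(A)>\sigma_{\max}(B)$.

Smoothing Newton algorithms replace $|x|$ by a smooth function with a parameter $\tau$. In the framework of Qi, Sun and Zhou [8], $\tau$ becomes an additional unknown. Smoothing methods for the AVE were developed by Caccetta, Qu and Zhou [2], Jiang and Zhang [6], Saheya, Yu and Chen [10], and Chen, Yu, Han and Ma [4]. The usual analysis, written out in [4] for a nonmonotone variant, has three stages. One bounds the level sets, examines convergent subsequences case by case, and obtains the rate from strong semismoothness.

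Yilmaz [12] proposed three smoothing functions and an algorithm, SNA, with a hybrid line search. His main result [12, Theorems 6–8 and Remark 1] says that, under Assumption 1, SNA is well defined and its iterates are bounded and converge quadratically to the solution of (1). His argument treats the two branches of the line search separately and refers to other papers for boundedness, for one branch, and for the rate.

**That result is false as printed, so we prove it in corrected form.** It relies on the nonsingularity of the Jacobian [12, Theorem 4], which is quoted from [6, 10]. Assumption 1 gives nonsingularity when the slopes of the smoothing function are at most $1$, but all three functions of [12] have larger slopes. With unit steps allowed, we obtain the full conclusion in each of two settings:

- The algorithm and its three functions are kept, and the Jacobian is assumed nonsingular for all $\tau>0$. It suffices that $\sigma_{\min}(A)>L\sigma_{\max}(B)$, where $L\approx1.089,\ 1.200,\ 1.414$, respectively (Theorem 2).
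- Assumption 1 is kept, and the smoothing function is replaced by one with slopes at most $1$, either from the start or only if the Jacobian becomes nearly singular (Corollary 1).

Both follow from Theorem 1, whose proof uses no level sets, subsequences, generalized Jacobians, semismoothness, or existence theorem for (1). One branch of the line search turns out to be redundant. A telescoping sum then gives convergence of the whole sequence, and Euler's identity gives the rate.

The telescoping argument and the use of a divergent series of step sizes come from the theory of inexact Newton methods of Eisenstat and Walker [5]. Euler's identity is the smoothed form of the relation $|x|=\operatorname{diag}(\operatorname{sgn}x)\,x$ behind Mangasarian's generalized Newton method [7]. It also appears in [4, Proposition 3.1], where it serves to verify semismoothness. Our contribution is to combine these devices into a direct proof and to identify the hypothesis that SNA needs. No cited result is used in the proofs.

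**Notation.** Norms are Euclidean or spectral. We write $\omega=(x,\tau)$ and $e=(0,1)\in\mathbb R^n\times\mathbb R$.

Section 2 contains the convergence analysis, Section 3 the counterexamples, and Section 4 some closing comments.

## 2 Main Results

### 2.1 Smoothing Techniques

**Definition 1.** A function $g\in C^1(\mathbb R)$ is *admissible* if, for some constant $K$,

$$|g'(s)-\operatorname{sgn}s|\le \frac{K}{1+s^2}\qquad(s\ne0). \tag{2}$$

We put $L=\sup|g'|$, so that $1\le L<\infty$.

For admissible $g$, let $\tilde\varphi(t,\tau)=\tau g(t/\tau)$ for $\tau>0$ and $\tilde\varphi(t,0)=|t|$. Define

$$\tilde H(\omega)=\begin{bmatrix}Ax+B\tilde\Phi(x,\tau)-c\\ \tau\end{bmatrix},\qquad \tilde\Phi(x,\tau)=\big(\tilde\varphi(x_j,\tau)\big)_{j=1}^n .$$

Then $\tilde H(\omega)=0$ exactly when $\tau=0$ and $x$ solves (1).

The three smoothing functions of [12] correspond to

$$g_1(s)=\frac{s^2}{\sqrt{1+s^2}},\qquad g_2(s)=s\tanh s,\qquad g_3(s)=\begin{cases}(3s^2-s^4)/2,&|s|\le1,\\ |s|,&|s|>1.\end{cases}$$

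These are even, admissible, and satisfy $g_i(s)\le|s|$. For (2), note that as $s\to\infty$ the difference $g_i'(s)-1$ is $O(s^{-2})$, exponentially small, and zero, respectively. Their second derivatives are

$$\frac{2-s^2}{(1+s^2)^{5/2}},\qquad \frac{2(1-s\tanh s)}{\cosh^2 s},\qquad 3-6s^2\quad(|s|<1).$$

So on $[0,\infty)$ each $g_i'$ rises from $0$ to a maximum $L_i$ and then decreases to $1$. The maxima are

$$L_1=\tfrac{4\sqrt6}{9},\qquad L_2=1.1996\ldots\ \ (\text{the positive root of } s\tanh s=1),\qquad L_3=\sqrt2 .$$

Each $g_i$ is $s$ times an S-shaped function with values in $[-1,1]$. Integrating that function instead, in the manner of Chen and Mangasarian [3], gives

$$\hat g_i(s)=\int_0^s\frac{g_i(u)}{u}\,du ,$$

which is admissible with $L=1$. For instance, $\hat g_1(s)=\sqrt{1+s^2}-1$ is the function used in [4], and $\hat g_2(s)=\log\cosh s$.

**Proposition 1.** *Let $g$ be admissible. Then $\tilde H$ is Lipschitz continuous on $\{\tau\ge0\}$ and continuously differentiable on $\{\tau>0\}$, with*

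$$\tilde H'(\omega)=\begin{bmatrix}A+BD(\omega)&Bv(\omega)\\0&1\end{bmatrix},\qquad D(\omega)=\operatorname{diag}\big(g'(x_j/\tau)\big), \tag{3}$$

*where $v$ is bounded. Moreover,*

$$\tilde H'(\omega)\,\omega=\tilde H(\omega)+(c,0). \tag{4}$$

*Proof.* Integrating (2) shows that $g(s)-|s|$ is bounded. Hence $\tilde\varphi(t,\tau)=|t|+O(\tau)$ uniformly in $t$, and $\tilde\varphi$ is continuous up to $\tau=0$. With $s=t/\tau$, its partial derivatives are

$$\partial_t\tilde\varphi=g'(s),\qquad \partial_\tau\tilde\varphi=g(s)-sg'(s)=\big(g(s)-|s|\big)-s\big(g'(s)-\operatorname{sgn}s\big).$$

Both are continuous and bounded, which gives (3) and Lipschitz continuity. They also satisfy Euler's identity $t\,\partial_t\tilde\varphi+\tau\,\partial_\tau\tilde\varphi=\tilde\varphi$, which gives (4). □

### 2.2 Algorithm

For an iterate $\omega^k=(x^k,\tau_k)$, write

$$H_k=\tilde H(\omega^k),\qquad J_k=\tilde H'(\omega^k),\qquad D_k=D(\omega^k),\qquad r_k=\|H_k\|\ge\tau_k .$$

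**Smoothing Newton Algorithm (SNA) [12]**

**Step 0.** Choose $\sigma,\beta,\delta\in(0,1)$, $x^0\in\mathbb R^n$ and $\tau_0>0$. Put $k=0$.

**Step 1.** Stop if $r_k=0$.

**Step 2.** With $\beta_k=\min\{\beta,\tau_k\}$, solve

$$H_k+J_kd^k=\beta_k\tau_ke. \tag{5}$$

**Step 3.** Let $\alpha_k$ be the largest $t\in\{1,\delta,\delta^2,\dots\}$ with

$$\|\tilde H(\omega^k+td^k)\|\le\max\Big\{[1-\sigma(1-\beta_k)t]\,r_k,\ \big(r_k^2+2\sigma tH_k^TJ_kd^k\big)^{1/2}\Big\}. \tag{6}$$

The second entry is ignored if its radicand is negative.

**Step 4.** Put $\omega^{k+1}=\omega^k+\alpha_kd^k$, increase $k$ by one, and return to Step 1.

The last row of (5) gives

$$\tau_{k+1}=[1-(1-\beta_k)\alpha_k]\,\tau_k\in(0,\tau_k). \tag{7}$$

In particular, the stopping test in Step 1 is never met.

**Remark 1.** Two details of [12] need interpretation. First, only $\beta_0$ is defined there, and our $\beta_k$ is the one implied by the proof of [12, Theorem 6]. Second, the printed trial steps begin with $\delta$ rather than $1$. By (7), this would force $\tau_k\ge(1-\delta)^k\tau_0$ and exclude quadratic convergence, so we allow the unit step. The global convergence proof and the counterexamples below hold under either convention.

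**Lemma 1.** *Let $g$ be admissible and $J_k$ nonsingular. The maximum in (6) equals its first entry. Moreover, $t\in(0,1]$ satisfies (6) whenever*

$$\|\tilde H(\omega^k+td^k)-H_k-tJ_kd^k\|\le(1-\sigma)(1-\beta)\,\tau_k\,t. \tag{8}$$

*In particular, Step 3 terminates.*

*Proof.* By (5), $H_k^TJ_kd^k=-r_k^2+\beta_k\tau_k^2\le-(1-\beta_k)r_k^2$. Since $1-2y\le(1-y)^2$, the radicand in (6) is at most the square of the first entry. Next,

$$\|H_k+tJ_kd^k\|=\|(1-t)H_k+t\beta_k\tau_ke\|\le[1-(1-\beta_k)t]\,r_k .$$

Adding (8), whose right side is at most $(1-\sigma)(1-\beta_k)r_kt$, gives (6). Finally, the left side of (8) is $o(t)$ as $t\downarrow0$. □

**Theorem 1.** *Let $g$ be admissible, and let SNA generate a sequence for which the matrices $A+BD_k$ are nonsingular with uniformly bounded inverses. Then $\omega^k$ converges to a point $\omega^*=(x^*,0)$, where $x^*$ solves (1). Moreover, $\alpha_k=1$ for all large $k$, and*

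$$\|\omega^{k+1}-\omega^*\|=O(\|\omega^k-\omega^*\|^2).$$

*Proof.* By (3) and the boundedness of $v$, there is $M$ with $\|J_k^{-1}\|\le M$ for all $k$. Hence $\|d^k\|\le M\|H_k-\beta_k\tau_ke\|\le Mr_k$.

*The sequence converges.* Lemma 1 gives $\sigma(1-\beta)\alpha_kr_k\le r_k-r_{k+1}$. So $r_k$ decreases, and summing yields

$$\sum_k\alpha_kr_k<\infty. \tag{9}$$

Since $\|\omega^{k+1}-\omega^k\|\le M\alpha_kr_k$, the sequence has a limit $\omega^*=(x^*,\tau^*)$.

*The limit is a solution.* Suppose that $\sum\alpha_k<\infty$. Then $\tau^*>0$ by (7), so $\tilde H'$ is continuous at $\omega^*$. Also $t_k=\alpha_k/\delta\to0$, and $d^k$ is bounded. At $t=t_k$, the left side of (8) is therefore $o(t_k)$, while the right side is at least $(1-\sigma)(1-\beta)\tau^*t_k$. Thus the trial step $t_k>\alpha_k$ satisfies (6) for large $k$, contrary to the choice of $\alpha_k$. So $\sum\alpha_k=\infty$. As $r_k$ decreases, (9) forces $r_k\to0$, and $\tilde H(\omega^*)=0$.

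*The rate is quadratic.* By (4) and (5), $J_k(\omega^k+d^k)=(c,\beta_k\tau_k)$. Subtract $J_k\omega^*=((A+BD_k)x^*,0)$ and use $c=Ax^*+B|x^*|$ to get

$$J_k(\omega^k+d^k-\omega^*)=\big(B(|x^*|-D_kx^*),\ \beta_k\tau_k\big). \tag{10}$$

The $j$th entry of $|x^*|-D_kx^*$ is $x_j^*\big(\operatorname{sgn}x_j^*-g'(x_j^k/\tau_k)\big)$. It vanishes if $x_j^*=0$. Otherwise it is $O(\tau_k^2)$ by (2), because $x_j^k\to x_j^*\neq0$. Since also $\beta_k\tau_k\le\tau_k^2$, equation (10) gives

$$\|\omega^k+d^k-\omega^*\|=O(\tau_k^2).$$

By Lipschitz continuity, $\|\tilde H(\omega^k+d^k)\|=O(\tau_k^2)$. For large $k$ this is at most $(1-\sigma)\tau_k\le(1-\sigma)r_k$, so $\alpha_k=1$. The rate now follows from $\tau_k\le\|\omega^k-\omega^*\|$. □

The corrected form of [12, Theorems 6–8] is an immediate consequence.

**Theorem 2.** *Let $g$ be admissible, and suppose that*

$$A+BD\ \text{ is nonsingular for every diagonal } D \text{ with entries in }[-L,L]. \tag{11}$$

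*This holds, in particular, if $\sigma_{\min}(A)>L\sigma_{\max}(B)$. Then (1) has a unique solution $x^*$. For all parameters and starting points, SNA is well defined, and its iterates are bounded and converge quadratically to $(x^*,0)$.*

*Proof.* The sufficient condition follows from $\sigma_{\min}(A+BD)\ge\sigma_{\min}(A)-L\sigma_{\max}(B)$. The matrices in (11) form a compact set, so their inverses are uniformly bounded. This set contains every $A+BD_k$. Hence SNA is well defined by Lemma 1, and Theorem 1 gives quadratic convergence to a solution.

If $x$ and $y$ both solve (1), write $|x|-|y|=D(x-y)$ with $D$ diagonal and $|D_{jj}|\le1\le L$. Then $(A+BD)(x-y)=0$, so $x=y$. □

Assumption 1 itself can be retained at the price of a change in the method.

**Corollary 1.** *Under Assumption 1, the conclusions of Theorem 2 hold for each of the following methods.*

(i) *SNA with any admissible $g$ having $L=1$, such as $\hat g_1$, $\hat g_2$ or $\hat g_3$.*

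(ii) *SNA with $g_i$, $i\in\{1,2,3\}$, and this safeguard: fix $\varepsilon>0$, and at the first iterate, if any, where $\sigma_{\min}(A+BD_k)<\varepsilon$, restart from that iterate with $\hat g_i$ in place of $g_i$.*

*Proof.* Part (i), including uniqueness, is Theorem 2 with $L=1$. For (ii), apply (i) if the restart occurs, and Theorem 1 if it does not. □

**Remark 2.** The boundedness assertion of [12, Theorem 6] needs no correction. The residuals $r_k$ and the parameters $\tau_k$ decrease, and $\tilde\Phi(x,\tau)=|x|+O(\tau)$. So $Ax^k+B|x^k|$ is bounded, and its norm is at least $(\sigma_{\min}(A)-\sigma_{\max}(B))\|x^k\|$.

## 3 Examples

The examples in this section show why a correction is needed. They play no part in the proofs above.

**Example 1 (a singular Jacobian).** Each $g_i'$ takes every value in $[-L_i,L_i]$. Every matrix $D$ in (11) therefore equals $D(\omega^0)$ for some starting point. Thus, for the functions of [12], condition (11) is *necessary and sufficient* for (5) to be uniquely solvable at every starting point.

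For a concrete case, take $g_3$, $n=1$, $A=5/4$, $B=-1$, $c=0$ and $\omega^0=(1/2,1)$. Assumption 1 holds, but

$$H_0=\begin{bmatrix}9/32\\1\end{bmatrix},\qquad J_0=\begin{bmatrix}0&9/32\\0&1\end{bmatrix}.$$

The two rows of (5) require the last component of $d^0$ to equal both $-1$ and $\beta-1$. So Step 2 has no solution.

Global convergence can fail even when every step is well defined. Stalling of line search Newton methods near singular points is a known phenomenon [1], and the next example shows that it occurs for SNA.

**Example 2 (no accumulation point is a solution).** *Let $i\in\{1,2,3\}$, $1<a<L_i$ and $\sigma(1-\beta)\ge3/4$. There are $C>0$ and a starting point such that SNA with $g_i$, applied to*

$$ax-|x|=-C,$$

*generates an infinite sequence with all $J_k$ nonsingular and all $x^k>0$. Yet Assumption 1 holds, and the only solution is $-C/(a+1)<0$.*

*Proof.* Let $h(s)=as-g_i(s)$, which is positive for $s>0$. Then $\tilde H=(f,\tau)$, where $f(x,\tau)=\tau h(x/\tau)+C$.

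Choose $p>0$ on the decreasing part of $g_i'$ with $g_i'(p)=a$. Then $h'(p)=0$, $h''(p)>0$, and $h$ increases on $[p,\infty)$. By Taylor's formula, there is $s_0\in(0,p)$ such that

$$h'(s)<0,\qquad h(s)-h(p)\le\tfrac23|h'(s)|(p-s)\qquad(s_0\le s<p). \tag{12}$$

Put $h_0=h(s_0)$, choose $C>20h_0+12$, and start from $\omega^0=(s_0,1)$. We prove by induction that $s_k=x^k/\tau_k\in[s_0,p)$.

Suppose this holds for $k$. Then $0<h(s_k)\le h_0$, $\tau_k\le1$ and $r_k\ge C$. Also $\det J_k=h'(s_k)\ne0$, so $\omega^{k+1}$ exists. The first row of (5) gives

$$\nabla f(\omega^k)^T(\omega^{k+1}-\omega^k)=-\alpha_kf(\omega^k),\qquad \nabla f(\omega^k)=\big(h'(s_k),\,h(s_k)-s_kh'(s_k)\big).$$

With (7), this becomes

$$\tau_{k+1}|h'(s_k)|(s_{k+1}-s_k)=\alpha_k\big(C+\beta_k\tau_kh(s_k)\big). \tag{13}$$

Hence $s_{k+1}>s_k$.

Assume that $s_{k+1}\ge p$. Then $h(s_{k+1})\ge h(p)$. Using (12), (13) and $\tau_k-\tau_{k+1}\le\alpha_k$, we find

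$$\begin{aligned}f(\omega^k)-f(\omega^{k+1})&=(\tau_k-\tau_{k+1})h(s_k)+\tau_{k+1}\big(h(s_k)-h(s_{k+1})\big)\\&\le\alpha_kh_0+\tfrac23\alpha_k(C+h_0).\end{aligned}$$

Both entries of the unit vector $H_k/r_k$ lie in $[0,1]$. The Cauchy–Schwarz inequality therefore gives

$$r_k-r_{k+1}\le\frac{H_k^T(H_k-H_{k+1})}{r_k}\le\alpha_k\big(\tfrac23C+\tfrac53h_0+1\big)<\tfrac34\alpha_kC .$$

But Lemma 1 gives $r_k-r_{k+1}\ge\sigma(1-\beta)\alpha_kr_k\ge\frac34\alpha_kC$, a contradiction. So $s_{k+1}\in[s_0,p)$. □

Thus [12, Theorem 6] fails for each of the three functions, for example with $\sigma=0.9$, $\beta=0.1$ and any $\delta\in(0,1)$.

## 4 Conclusions

With unit steps allowed, global and quadratic convergence of SNA follows from a bound on the inverse Jacobians, through the telescoping estimate (9) and the identity (10). For the three functions of [12], condition (11) supplies this bound, and it is exactly the condition under which the Newton system is uniquely solvable at every starting point. Assumption 1 alone is not enough for these functions. It becomes sufficient when they are replaced by their integrated versions, either from the start or through the safeguard of Corollary 1.
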